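\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title{The cost of the null component in a multiple testing setup.\\
Comparison with direct observations and with Gaussian white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-groups model of multiple testing, $n$ independent $p$-values have density $g=\theta+(1-\theta)f$. We compare this experiment with simpler ones, for an arbitrary class of alternative densities $f$. Targets are bounded and losses are integrals of pointwise convex losses. First, let $0<\theta'\le\theta<1$ be known. Every bounded statistic of $m$ observations at $\theta'$ can be replaced by a statistic of $n$ observations at $\theta$, with the same mean and no larger variance for every $f$, if and only if $n(1-\theta)^2/\theta\ge m(1-\theta')^2/\theta'$. Risks then transfer with a factor $4$, and with a factor $1$ for quadratic losses. Second, suppose that $g$ is uniformly bounded above and away from zero and that the loss is bounded. Whether or not $\theta$ is known, the minimax risk lies between those of two Gaussian white noise models with variances of order $1/n$, up to the same factor and an exponentially small term. No smoothness is required. Third, we find the worst-case cost of not observing which hypotheses are true, for fixed known $\theta$. A mean squared error $m^{-b}$, with $0<b\le1$, becomes $n^{-b/2}$ for a real functional such as $f(x)$, and $n^{-2b/(2+b)}$ for the local false discovery rate in integrated loss. Both exponents are attained.
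\end{abstract}

\noindent{\it Key words and phrases: comparison of experiments; Gaussian white noise; local false discovery rate; minimax risk; multiple testing; semiparametric mixture model; $U$-statistics.}

\section{Introduction}

When many hypotheses are tested at once, their $p$-values $X_1,\dots,X_n$ are commonly described by the two-groups model of \cite{Efron}. Hypothesis $i$ carries an unobserved label $Z_i$, equal to $0$ (true null) with probability $\theta$ and to $1$ otherwise. Null $p$-values are uniform and the others have an unknown density $f$. The pairs $(X_i,Z_i)$ are independent and identically distributed, so the observations have density
\begin{equation}\label{eq:model}
g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1].
\end{equation}
We write $\eps=1-\theta$ and $\eps'=1-\theta'$ throughout. The local false discovery rate is
\[
\ell(x)=\pr(Z_i=0\mid X_i=x)=\theta/g(x),
\]
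and optimal testing rules are obtained by thresholding it \citep{SunCai}.

The estimation of $f$ and $\ell$ has been studied one class at a time. Following \cite{Robin}, \cite{NM} start from the kernel estimator that one would use if the labels were observed, and replace the labels by estimated posterior probabilities. Given an accurate preliminary estimator of $\theta$, they obtain on H\"older classes the pointwise rate known for direct observations from $f$. They expect that the mixture is never easier than the direct model $\theta=0$, which lies outside their parameter range. \cite{Chagny} adapt to unknown smoothness, and \cite{PatraSen} treat decreasing alternatives. These results leave open whether the agreement with the direct model is a general fact, and how the difficulty of an arbitrary problem depends on $\theta$.

We study these questions with no structural assumption on the class of alternatives. One direction is elementary: replacing observations at random by uniform variables increases $\theta$, so a larger $\theta$ never helps. The issue is how many additional observations compensate for it.

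The first part of this work gives the exact exchange rate between two known positive proportions (Theorem~\ref{thm:exchange}). The quantity that matters is $n(1-\theta)^2/\theta$. Any estimator can be carried from one proportion to a larger one by an explicit formula, and its risk is controlled at each $f$. In particular, polynomial minimax rates are the same for all $\theta\in(0,1)$.

The second part shows that, when $g$ is bounded above and below, model~\eqref{eq:model} has the same polynomial minimax rates as Gaussian white noise (Theorem~\ref{thm:white}). This holds for every class, every bounded target and every bounded loss of the kind described in Definition~\ref{def:problem}. It allows $\theta$ to be unknown, and it applies equally to ordinary density estimation. The classical tool for such transfers is asymptotic equivalence in Le Cam's sense \citep{Nussbaum,BCLZ,RSH}. It covers all bounded losses, but needs smoothness and fails on H\"older classes of index $1/2$ \citep{BrownZhang}. Our comparison is nonasymptotic and needs no smoothness. In exchange it loses constant factors and restricts the form of the loss. Remark~\ref{rem:limit} shows that some restriction is necessary.

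The third part concerns $\theta'=0$, where the exchange rate is infinite. The agreement with the direct model is not a general fact, and we determine how badly it can fail. For a real functional, $n$ observations from the mixture are always worth $\eps\sqrt n$ direct ones, and sometimes no more (Theorem~\ref{thm:direct}). For the local false discovery rate in integrated squared loss, a labelled rate $m^{-b}$ becomes at worst $n^{-2b/(2+b)}$ (Theorem~\ref{thm:lfdr}). As in \cite{NM}, these two upper bounds allow for a preliminary estimator of $\theta$.

Several of our ingredients are classical. Inverting a known noise mechanism to obtain unbiased estimates is standard for linear statistics \citep[for instance][]{Natarajan}. Our variance computations rest on the decomposition of \cite{Hoeffding} and on the common Fock space structure of Gaussian and Poisson functionals \citep{Janson,LastPenrose}. The order between experiments that we use is close in spirit to the ``less noisy'' order of information theory; see \cite{Makur}, and \cite{Kim} for Poisson channels with background noise. \cite{Kunisky} compares low-degree norms of likelihood ratios across exponential families, including the Gaussian and Poisson ones. These comparisons concern divergences. To our knowledge, the transfers of estimators and risks proved below are new.

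The closest reductions for arbitrary classes are those of \cite{ABM} and \cite{BBKL}. They run a learner on all candidate labellings and select among the outputs. This yields estimates of a whole distribution in total variation, and does not apply to functionals or tests. We use a weighted form of their idea in Theorem~\ref{thm:lfdr} only.

Section~\ref{sec:procedures} describes the procedures and Section~\ref{sec:results} states their properties. Section~\ref{sec:lfdr} treats the local false discovery rate. Proofs are in Section~\ref{sec:proofs}, with two technical lemmas in Appendix~\ref{sec:appendix}. Our results concern statistical risk only, and the procedures are in general expensive to compute.

\section{Procedures to transfer an estimator}\label{sec:procedures}

\subsection{Estimation problems}

\begin{defi}\label{def:problem}
A \emph{problem} consists of a parameter set $\cP$, a probability space $(S,\nu)$ and, for each $p\in\cP$, a measurable target $\psi_p:S\to[0,1]$ and a measurable loss $L_p:S\times[0,1]\to[0,\infty)$. Each $L_p(s,\cdot)$ is continuous, convex and equal to zero at $\psi_p(s)$. An estimator is a jointly measurable function $T$ of the data and of $s$, with values in $[0,1]$. Its risk is
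\[
r_p(T)=\esp_p\int_S L_p\big(s,T(s)\big)\,\nu(ds).
\]
The problem is \emph{quadratic} if $L_p(s,t)=w_p(s)(t-\psi_p(s))^2$ for some $w_p\ge0$. We put $\kappa=1$ for quadratic problems and $\kappa=4$ otherwise.
\end{defi}

Any bounded target can be rescaled to $[0,1]$. By convexity, the randomization of an estimator can be averaged out without increasing its risk.

When $S$ is a point, the definition covers the estimation of $\theta$, of $\ell(x_0)$ and of a bounded $f(x_0)$. It also covers tests between composite hypotheses, with $\psi_p\in\{0,1\}$ and the absolute loss. When $S=[0,1]$, it covers $\int|T-f|^q$ for bounded $f$ and $1\le q<\infty$, as well as
\begin{equation}\label{eq:losses}
\|T-\ell\|_g^2=\int (T-\ell)^2g
\qquad\text{and}\qquad
\int|\ell-\alpha|\,\big|T-\one\{\ell<\alpha\}\big|\,g .
\end{equation}
The first is the population version of the criterion in the simulations of \cite{NM}. The second is the regret, on a new $p$-value, of the rule that rejects at $x$ with probability $T(x)$, when a false discovery costs $1-\alpha$ and a missed one costs $\alpha$. In~\eqref{eq:losses}, $f$ may be unbounded.

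\subsection{Direct procedures}

\paragraph*{Subtracting the null from a nonlinear statistic.}
For $\rho>0$ and a bounded function $h$ on $[0,1]$, let
\[
\Lambda h(x)=\rho\,h(x)+(1-\rho)\int_0^1h .
\]
For a bounded function $T$ on $[0,1]^m$, let $\Lambda^{\otimes m}T$ be the result of applying $\Lambda$ to each variable. For $n\ge m$, define
\begin{equation}\label{eq:U}
U_{\rho,n}T=\frac{(n-m)!}{n!}\sum_{i_1,\dots,i_m\ \text{distinct}}(\Lambda^{\otimes m}T)(X_{i_1},\dots,X_{i_m}).
\end{equation}
If $T$ is a kernel estimator and $\rho=1/\eps$, this is, away from the boundary, the estimator $(\hat g_n-\theta)/(1-\theta)$ that \cite{NM} call naive. Formula~\eqref{eq:U} extends it to every statistic. For $\rho>1$ the operator $\Lambda$ is not positive, so we are not simulating a cleaner sample.

\paragraph*{Rounding.}
Suppose that $V\mapsto\widetilde V$ carries statistics from one experiment to another, as~\eqref{eq:U} does. Given an estimator $T$, we apply this map to the indicators $V(s,u)=\one\{T(s)>u\}$ and set
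\begin{equation}\label{eq:round}
T^*(s)=\int_0^1\one\{\widetilde V(s,u)>1/2\}\,du .
\end{equation}
This estimator depends neither on the target nor on the loss.

\subsection{An iterative procedure}\label{sec:iterative}

Let $\psi(f)\in[0,1]$ be a real functional on a class $\cF$. Suppose that estimators $T_m$, based on $m$ direct observations from $f$, satisfy
\begin{equation}\label{eq:directrate}
\sup_{f\in\cF}\esp_f\big(T_m-\psi(f)\big)^2\le C_0m^{-b},\qquad m\ge1,
\end{equation}
where $0<b\le1\le C_0$. Formula~\eqref{eq:U} evaluates $T_m$ at null points, where it may behave arbitrarily. We therefore confine it to shrinking intervals.

Let $\hat\theta\in[0,1)$ be a preliminary estimate and $\hat\eps=1-\hat\theta$. Write $[t]=\max(-1,\min(t,1))$ and $m_j=\lceil(64\,C_04^j)^{1/b}\rceil$. Let $J\ge0$ be the largest integer for which the numbers
\[
n_j=\lceil 8^{J-j}m_j^2/\hat\eps^{\,2}\rceil,\qquad 1\le j\le J,
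\]
sum to at most $n$. Take disjoint blocks of observations of these sizes. Starting from $c_0=0$, use block $j$ to compute
\begin{equation}\label{eq:iter}
c_j=c_{j-1}+2^{1-j}\big[U_{1/\hat\eps,\,n_j}V_j\big],
\qquad V_j=\big[2^{j-1}(T_{m_j}-c_{j-1})\big].
\end{equation}
The estimator $\hat\psi$ is the point of $[0,1]$ nearest to $c_J$.

\section{Mathematical properties of the procedures}\label{sec:results}

\begin{defi}
Let $\cE$ and $\cE'$ be experiments with the same parameter set. We say that $\cE$ \emph{matches} $\cE'$ if the following holds for every probability space $(S,\nu)$. For every bounded jointly measurable statistic $V(s)$ in $\cE'$, there is a jointly measurable statistic $\widetilde V(s)$ in $\cE$ such that, for $\nu$-almost every $s$ and for all $p$,
\[
\esp_p\widetilde V(s)=\esp_pV(s),\qquad \Var_p\widetilde V(s)\le\Var_pV(s).
\]
\end{defi}

Although this definition involves only two moments, it controls all the losses of Definition~\ref{def:problem}.

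\begin{prop}\label{prop:round}
Suppose that $\cE$ matches $\cE'$. For every estimator $T$ in $\cE'$, there is an estimator $T'$ in $\cE$ such that $r_p(T')\le\kappa\,r_p(T)$ for all $p$. One can take $T'=T^*$ from~\eqref{eq:round} for $\kappa=4$, and the projection of $\widetilde T$ onto $[0,1]$ for $\kappa=1$.
\end{prop}

\subsection{Changing the proportion of true null hypotheses}

Let $\cE(n,\theta)$ be the experiment with $n$ observations from~\eqref{eq:model}, known $\theta$ and parameter $f$.

\begin{thm}\label{thm:exchange}
Let $0\le\theta'\le\theta<1$ and $0\le c<1$, with $\theta'+c>0$. Take as parameter set all densities $f\ge c$. Then $\cE(n,\theta)$ matches $\cE(m,\theta')$ if and only if
\begin{equation}\label{eq:exchange}
\frac{n(1-\theta)^2}{\theta+(1-\theta)c}\ \ge\ \frac{m(1-\theta')^2}{\theta'+(1-\theta')c}.
\end{equation}
In that case one can take $\widetilde V=U_{\rho,n}V$ with $\rho=\eps'/\eps$.
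\end{thm}

With $c=0$ there is no assumption on $f$ at all. Now fix a problem with parameter $f\in\cF$, keeping the same target and loss in all experiments. Let $R(n,\theta)$ be its minimax risk in $\cE(n,\theta)$.

\begin{cor}\label{cor:exchange}
Let $\theta,\theta',c$ be as in Theorem~\ref{thm:exchange}, and let $\cF$ be any class of densities $f\ge c$. If $m$ satisfies~\eqref{eq:exchange}, then
\[
R(n,\theta')\le R(n,\theta)\le\kappa\,R(m,\theta').
\]
\end{cor}

For the first inequality, replace each observation by a uniform variable with probability $1-\eps/\eps'$. The second follows from Theorem~\ref{thm:exchange} and Proposition~\ref{prop:round}.

Thus, if $R(n,\theta)$ is of order $n^{-a}$ for one $\theta\in(0,1)$, it is so for all of them. This extends to $\theta=0$ when the alternatives are uniformly bounded away from zero. However, the usual condition for identifying $\theta$ is $\inf f=0$, so that case excludes many classes of interest.

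\subsection{Comparison with Gaussian white noise}

Here $\theta$ need not be known. Each parameter $p$, for instance $p=(\theta,f)$, determines a density $g_p$ on $[0,1]$. We compare a sample of size $n$ from $g_p$ with the observation of
\begin{equation}\label{eq:white}
dY(x)=g_p(x)\,dx+\sqrt v\,dW(x),\qquad x\in[0,1],
\end{equation}
where $W$ is a standard Brownian motion. Let $R_n$ and $R^{\mathrm{wn}}(v)$ be the minimax risks of a problem in these two experiments.

\begin{thm}\label{thm:white}
Assume that $0<g_-\le g_p\le g_+<\infty$ for all $p$, where $g_-$ and $g_+$ are constants, and that
\[
B=\sup_p\int_S\max_tL_p(s,t)\,\nu(ds)<\infty .
\]
For $\eta\in(0,1)$, put
\[
v_-=\frac{g_-}{(1+\eta)n},\qquad v_+=\frac{g_+}{(1-\eta)n},\qquad e_n=Be^{-\eta^2n/4}.
\]
\begin{itemize}
\item[i)] For every estimator $T$ in model~\eqref{eq:white} with $v=v_+$, there is an estimator $T'$ based on the sample such that $r_p(T')\le\kappa\,r_p(T)+e_n$ for all $p$.
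\item[ii)] For every estimator $T$ based on the sample, there is an estimator $T'$ in model~\eqref{eq:white} with $v=v_-$ such that $r_p(T')\le\kappa\,(r_p(T)+e_n)$ for all $p$.
\end{itemize}
Consequently,
\[
\kappa^{-1}R^{\mathrm{wn}}(v_-)-e_n\ \le\ R_n\ \le\ \kappa\,R^{\mathrm{wn}}(v_+)+e_n .
\]
\end{thm}

In model~\eqref{eq:model} the null component provides the lower bound, since $g\ge\theta$. The theorem holds at each parameter value, so adaptive risk bounds transfer along with minimax rates. If $f\le M$ and the admissible values of $\theta$ tend to $1$, then $g_-$ and $g_+$ both tend to $1$. For quadratic problems we can then take $\eta=n^{-1/4}$, and both variances are $(1+o(1))/n$.

When $\theta$ is known, we may subtract it from the drift and divide by $\eps$. Taking $\eta=1/2$ gives the following.

\begin{cor}\label{cor:white}
Consider a problem with $B<\infty$ on a class of densities $f\le M$. Suppose that its minimax risk in the model $dY=f\,dx+\sqrt v\,dW$ is of order $v^a$ as $v\to0$, with $a>0$. Then for each $\delta>0$, the risk $R(n,\theta)$ is of order $(n\eps^2)^{-a}$ as $n\eps^2\to\infty$, uniformly in $\theta\in[\delta,1)$.
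\end{cor}

For the pointwise quadratic risk on a H\"older class of index $\beta$, we have the classical exponent $a=2\beta/(2\beta+1)$. For known $\theta$, this recovers the rate of \cite{NM}, together with a matching lower bound and the dependence on $\theta$.

\begin{rem}\label{rem:limit}
Theorem~\ref{thm:white} does not extend to arbitrary bounded losses. Cut $[0,1]$ into $k$ pairs of equal cells. In each pair, let $g$ equal $3/2$ on one cell, chosen at random, and $1/2$ on the other. The task is to name a cell where $g=3/2$. With a single observation, naming its cell succeeds with probability $3/4$. In model~\eqref{eq:white}, the posterior log-odds of each pair is Gaussian with mean $\pm1/(2kv)$ and variance $1/(kv)$. For any fixed $v$, the largest of them in absolute value tends to zero in probability as $k\to\infty$. The best probability of success therefore tends to $1/2$.
\end{rem}

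\subsection{Comparison with direct observations}

When $\theta'=c=0$, no finite $n$ satisfies~\eqref{eq:exchange}. The cost of the null component is then polynomial.

\begin{thm}\label{thm:direct}
Let $0<b\le1$.
\begin{itemize}
\item[i)] Assume~\eqref{eq:directrate}, and let $\hat\theta$ be independent of the sample. For all $\theta\in[0,1)$ and $f\in\cF$, the estimator of Section~\ref{sec:iterative} satisfies
\[
\esp\big(\hat\psi-\psi(f)\big)^2\le C\Big\{(n\eps^2)^{-b/2}+\eps^{-b}\,\esp|\hat\theta-\theta|^b\Big\},
\]
where $C$ depends only on $b$ and $C_0$.
\item[ii)] There is a class $\cF$ of densities bounded by $4$ on which $\psi(f)=f(0)$ satisfies~\eqref{eq:directrate} with $C_0=1$, while for all $n$ and all known $\theta\in(0,1)$,
\[
\inf_{\hat\psi}\sup_{f\in\cF}\esp\big(\hat\psi-f(0)\big)^2\ge C'\,(1+n\eps^2/\theta)^{-b/2},
\]
where $C'>0$ is an absolute constant.
\end{itemize}
\end{thm}

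A preliminary estimator with mean squared error $O(1/n)$ leaves the rate in i) unchanged.

\section{Estimation of the local false discovery rate}\label{sec:lfdr}

We now compare the $p$-values with the labelled data $(X_i,Z_i)$, using the loss $\|T-\ell\|_g^2$ on both sides. Let $\cP$ be any set of pairs $(\theta,f)$ with $0<\theta<1$. Suppose that estimators $T_m$ with values in $[0,1]$, based on $m$ labelled observations, satisfy
\begin{equation}\label{eq:labelrate}
\sup_{\cP}\ \esp\|T_m-\ell\|_g^2\le C_0m^{-b},\qquad m\ge1,
\end{equation}
where $0<b\le1\le C_0$. Put $T_0=1/2$.

This loss can be estimated without labels, up to an additive constant, because $\int q\ell g=\theta\int q$ for every bounded $q$. This is the least squares criterion for density ratios of \cite{Kanamori}; see \cite{Wadekar} for a related label-free assessment of local false discovery rates. It allows us to improve on the exponent of Theorem~\ref{thm:direct}.

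Split $2n$ $p$-values into $X_1,\dots,X_n$ and $X_1',\dots,X_n'$, and let $m=\lceil n^{2/(2+b)}\rceil$. For a candidate labelling $z\in\{0,1\}^m$ and $k\le m$, let $T_k^z$ be $T_k$ computed from $(X_i,z_i)_{i\le k}$. We define a prior on labellings by letting the estimator predict each label from the previous ones. With $s_k=(k+1)^{-b/2}/2$, set
\[
\pi(z_{k+1}=0\mid z_1,\dots,z_k)=s_k+(1-2s_k)\,T_k^z(X_{k+1}),\qquad 0\le k<m .
\]
Given a preliminary estimator $\hat\theta$, put $\Gamma(q)=n^{-1}\sum_{i=1}^nq(X_i')^2-2\hat\theta\int q$ and
\begin{equation}\label{eq:gibbs}
\hat\ell=\sum_z\hat\mu(z)\,T_m^z,\qquad
\hat\mu(z)\propto\pi(z)\exp\{-n\,\Gamma(T_m^z)/8\}.
\end{equation}
Sequential predictive priors and exponential weights are classical devices \citep{YangBarron,Catoni}.

\begin{thm}\label{thm:lfdr}
Let $0<b\le1$.
\begin{itemize}
\item[i)] Assume~\eqref{eq:labelrate}. For any $\hat\theta$ and all $(\theta,f)\in\cP$, the estimator~\eqref{eq:gibbs} satisfies
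\[
\esp\|\hat\ell-\ell\|_g^2\le C\,C_0\,n^{-2b/(2+b)}+32\,\theta^{-1}\,\esp(\hat\theta-\theta)^2,
\]
where $C$ is an absolute constant.
\item[ii)] There is a class $\cF$ of densities bounded by $2$ with the following property. For each known $\theta\in(0,1)$, the bound~\eqref{eq:labelrate} holds on $\{\theta\}\times\cF$ for some $C_0$, while every estimator based on $n$ unlabelled $p$-values has maximal risk at least $C'n^{-2b/(2+b)}$. Here $C_0$ and $C'>0$ depend only on $b$ and $\theta$.
\end{itemize}
\end{thm}

For example, a parametric rate $1/m$ with labels guarantees $n^{-2/3}$ without them, and nothing better in general. The classes in Theorems~\ref{thm:direct} ii) and~\ref{thm:lfdr} ii) are built for the purpose, and a particular class may lose less.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:round}}

If $\widetilde V$ has the same mean as $V$ and no larger variance, then for every constant $t$,
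\begin{equation}\label{eq:mse}
\esp(\widetilde V-t)^2\le\esp(V-t)^2 .
\end{equation}
This proves the quadratic case, since projection onto $[0,1]$ reduces the distance to the target.

In the general case, apply the matching property on $S\times[0,1]$ to $V(s,u)=\one\{T(s)>u\}$. Fix $p$ and a non-exceptional $s$, and drop both from the notation. The function $|L'|$ is nonincreasing on $(0,\psi)$ and nondecreasing on $(\psi,1)$, and
\begin{equation}\label{eq:layer}
L(t)=\int_0^1\big(\one\{t>u\}-\one\{\psi>u\}\big)^2\,|L'(u)|\,du .
\end{equation}
Let $A$ be the random set of $u\in[0,1]$ such that $\one\{\widetilde V(u)>1/2\}\ne\one\{\psi>u\}$. If $T^*>\psi$, then $A\cap[\psi,1]$ has measure at least $T^*-\psi$. By monotonicity of $|L'|$,
\[
L(T^*)=\int_\psi^{T^*}|L'|\le\int_A|L'| .
\]
If $T^*<\psi$, the same bound follows from $A\cap[0,\psi]$. By Markov's inequality and~\eqref{eq:mse}, for almost every $u$,
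\[
\pr(u\in A)\le4\,\esp\big(\widetilde V(u)-\one\{\psi>u\}\big)^2
\le4\,\esp\big(\one\{T>u\}-\one\{\psi>u\}\big)^2 .
\]
Multiplying by $|L'(u)|$, integrating and using~\eqref{eq:layer}, we get $\esp L(T^*)\le4\,\esp L(T)$. It remains to integrate over $s$. \qed

\subsection{Proof of Theorem~\ref{thm:exchange}}

For a density $g$, let $\Pi_gh=h-\int hg$. This is an orthogonal projection in $\mathbb L_2(g)$, so $\Pi_g^{\otimes k}$ is one in $\mathbb L_2(g^{\otimes k})$. We denote the norm of the latter space by $\|\cdot\|_g$ as well. The following lemma is proved in Appendix~\ref{sec:appendix}.

\begin{lem}\label{lem:variance}
Let $X_1,\dots,X_n$ be a sample from $g$, and let $g'=1+\rho(g-1)$, which may take negative values. Let $V$ be a bounded symmetric function on $[0,1]^m$, with $m\le n$. Let $V^{(k)}$ be its integral against $g'^{\otimes(m-k)}$ in the last $m-k$ variables. Then $\esp\,U_{\rho,n}V=\int Vg'^{\otimes m}$ and
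\begin{equation}\label{eq:variance}
\Var U_{\rho,n}V=\sum_{k=1}^m\binom mk^2\binom nk^{-1}\rho^{2k}\,\big\|\Pi_g^{\otimes k}V^{(k)}\big\|_g^2 .
\end{equation}
If $|V|\le1$, this is at most $\|g'\|_1^{2m}\,(e^{m^2\rho^2/n}-1)$.
\end{lem}

\paragraph*{Sufficiency.}
Symmetrizing $V$ changes neither its mean nor $U_{\rho,n}V$, and does not increase its variance. We may thus take $V$ symmetric. With $\rho=\eps'/\eps\ge1$, we have $g'=\theta'+\eps'f$, so the two means agree.

Since $\theta\eps'\ge\theta'\eps$, the ratio $(\theta+\eps t)/(\theta'+\eps't)$ is nonincreasing in $t$. Therefore
\[
g\le\gamma g',\qquad\text{where }\gamma=\frac{\theta+\eps c}{\theta'+\eps'c}\ge1 .
\]
Condition~\eqref{eq:exchange} reads $m\rho^2\gamma\le n$. In particular $m\le n$.

Lemma~\ref{lem:variance}, applied with $\rho=1$ to a sample of size $m$ from $g'$, gives
\[
\Var V=\sum_{k=1}^m\binom mk\|H_k\|_{g'}^2,\qquad H_k=\Pi_{g'}^{\otimes k}V^{(k)} .
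\]
As $\Pi_g$ annihilates constants, $\Pi_g\Pi_{g'}=\Pi_g$. Hence
\[
\big\|\Pi_g^{\otimes k}V^{(k)}\big\|_g^2=\big\|\Pi_g^{\otimes k}H_k\big\|_g^2
\le\|H_k\|_g^2\le\gamma^k\|H_k\|_{g'}^2 .
\]
Using $\binom mk/\binom nk\le(m/n)^k$ in~\eqref{eq:variance}, we obtain
\[
\Var U_{\rho,n}V\le\sum_{k=1}^m\Big(\frac{m\rho^2\gamma}{n}\Big)^k\binom mk\|H_k\|_{g'}^2\le\Var V .
\]
Joint measurability in an index $s$ is clear from~\eqref{eq:U}.

\paragraph*{Necessity.}
Let $0<\tau<1$ and $0\le u\le1-c$. Let $f_u$ be the density that equals $c+u/\tau$ on $[0,\tau]$ and is constant on $(\tau,1]$. Then $f_u\ge c$. Put $q=(\theta+\eps c)\tau$ and $q'=(\theta'+\eps'c)\tau$.

In $\cE(m,\theta')$, let $V$ be the proportion of observations in $[0,\tau]$. Its mean is $q'+\eps'u$, and its variance at $u=0$ is $q'(1-q')/m$. In $\cE(n,\theta)$, the $\chi^2$ divergence of the law at $u$ from the law at $0$ is
\[
\Big(1+\frac{\eps^2u^2}{q(1-q)}\Big)^n-1 .
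\]
Suppose that $\widetilde V$ has the same mean as $V$ for all $u$ and no larger variance. By the Cauchy--Schwarz inequality, $(\eps'u)^2$ is at most this divergence times the variance of $\widetilde V$ at $u=0$. Letting $u\to0$ gives
\[
\frac{\eps'^2q(1-q)}{n\eps^2}\le\frac{q'(1-q')}{m}.
\]
Dividing by $\tau$ and letting $\tau\to0$ gives~\eqref{eq:exchange}. \qed

\subsection{Proof of Theorem~\ref{thm:white}}

We first compare white noise with a Poisson process, and then return to a fixed sample size.

\begin{prop}\label{prop:poisson}
Assume $g_-\le g_p\le g_+$ for all $p$. The Poisson process with intensity $\lambda g_p$ matches model~\eqref{eq:white} if $v\ge g_+/\lambda$. Model~\eqref{eq:white} matches this Poisson process if $v\le g_-/\lambda$.
\end{prop}

\begin{proof}
For a step function $h$, define in the two experiments
\[
E_h=\exp\Big(\int h\,dY-\frac v2\int h^2\Big)
\qquad\text{and}\qquad
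E_h=\prod_x\Big(1+\frac{h(x)}\lambda\Big),
\]
where the product runs over the points of the process. The Gaussian Laplace transform and the Poisson generating functional give, in both cases,
\[
\esp_gE_h=e^{\int hg},\qquad
\esp_g(E_hE_{h'})=e^{\int hg}\,e^{\int h'g}\,e^{\int hh'\omega}.
\]
Here $\omega=v$ for white noise and $\omega=g/\lambda$ for the Poisson process. Expanding the last exponential, we find that a finite sum $F=\sum_la_lE_{h_l}$ satisfies
\begin{equation}\label{eq:fock}
\esp_gF^2=\sum_{k\ge0}\frac1{k!}\int_{[0,1]^k}
\Big(\sum_la_l\,e^{\int h_lg}\prod_{i=1}^kh_l(x_i)\Big)^2\prod_{i=1}^k\omega(x_i)\,dx .
\end{equation}
This expression is nondecreasing in $\omega$.

Under either hypothesis, the same experiment has the smaller $\omega$ for all $p$. Call it $\cE$, and call the other one $\cE'$. Given a finite sum $F$ in $\cE'$, let $\widetilde F$ be the sum in $\cE$ with the same $a_l$ and $h_l$. Then
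\begin{equation}\label{eq:contract}
\esp_p\widetilde F=\esp_pF,\qquad \esp_p\widetilde F^2\le\esp_pF^2\qquad\text{for all }p .
\end{equation}

It remains to extend this to a bounded statistic $V(s)$, by a construction that does not depend on $p$. Let $P_1$ be the law of $\cE'$ for $g\equiv1$. The likelihood ratio of $p$ with respect to $P_1$ has second moment $\exp\{v^{-1}\int(g_p-1)^2\}$ or $\exp\{\lambda\int(g_p-1)^2\}$, which is finite. By the Cauchy--Schwarz inequality, every statistic $G$ in $\cE'$ satisfies
\begin{equation}\label{eq:L4}
(\esp_pG^2)^{1/2}\le C_p\|G\|_{\mathbb L_4(P_1)} .
\end{equation}
We use the following standard fact, proved in Appendix~\ref{sec:appendix}.

\begin{lem}\label{lem:dense}
In both experiments, the linear span of the $E_h$ is dense in $\mathbb L_4(P_1)$.
\end{lem}

It follows that finite sums $\sum_la_l(s)E_{h_l}$, with bounded measurable coefficients, are dense in $\mathbb L_4(P_1\otimes\nu)$. Choose such sums $F_j$ with $\sum_j\|F_j-V\|_{\mathbb L_4(P_1\otimes\nu)}<\infty$. For $s$ outside a $\nu$-null set that does not depend on $p$, we have $\sum_j\|F_j(s)-V(s)\|_{\mathbb L_4(P_1)}<\infty$.

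Fix such an $s$. Applying~\eqref{eq:contract} and~\eqref{eq:L4} to the differences $F_{j+1}(s)-F_j(s)$ gives
\[
\sum_j\Big(\esp_p\big(\widetilde F_{j+1}(s)-\widetilde F_j(s)\big)^2\Big)^{1/2}<\infty\qquad\text{for all }p .
\]
So $\widetilde F_j(s)$ converges almost surely and in mean square under every $p$. Define $\widetilde V(s)$ as its limit where it exists, and as $0$ elsewhere. This statistic is jointly measurable. By~\eqref{eq:L4}, $F_j(s)$ tends to $V(s)$ in mean square under every $p$. Passing to the limit in~\eqref{eq:contract} concludes the proof.
\end{proof}

For part i) of the theorem, take $\lambda=(1-\eta)n$. Propositions~\ref{prop:poisson} and~\ref{prop:round} turn $T$ into an estimator for the Poisson process, with risk at most $\kappa\,r_p(T)$. Draw an independent Poisson variable $N$ with mean $\lambda$. If $N\le n$, apply this estimator to $X_1,\dots,X_N$, and otherwise return $0$. The risk increases by at most $B\,\pr(N>n)\le Be^{-\eta^2n/2}$.

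For part ii), take $\lambda=(1+\eta)n$. If the Poisson process has at least $n$ points, apply $T$ to $n$ of them drawn at random without replacement. Otherwise return $0$, which happens with probability at most $e^{-\eta^2n/4}$. This estimator has risk at most $r_p(T)+e_n$. After averaging out the randomization, Propositions~\ref{prop:poisson} and~\ref{prop:round} carry it to white noise with variance $v_-$. \qed

\subsection{Proof of Theorem~\ref{thm:direct}}

\paragraph*{Upper bound.}
We condition on $\hat\theta$ and write $\psi=\psi(f)$. If $|\hat\theta-\theta|>\eps/2$, the squared error is at most $1\le(2|\hat\theta-\theta|/\eps)^b$. Assume therefore that $|\hat\theta-\theta|\le\eps/2$.

With $\rho=1/\hat\eps$, the function $g'$ of Lemma~\ref{lem:variance} is $f+(1-\eps/\hat\eps)(1-f)$. Thus
\[
\|g'-f\|_1\le\zeta:=4|\hat\theta-\theta|/\eps,
\qquad
\|g'^{\otimes m}-f^{\otimes m}\|_1\le(1+\zeta)^m-1 .
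\]
Call $c_j$ \emph{accurate} if $|c_j-\psi|\le2^{-j}$. The value $c_0$ is accurate. Step $i$ of~\eqref{eq:iter} moves by at most $2^{1-i}$, so an accurate $c_j$ implies $|c_J-\psi|\le3\cdot2^{-j}$.

Let $J'$ be the largest $j\in\{1,\dots,J\}$ with $m_j\zeta\le1/10$, and $J'=0$ if there is none. Let $1\le j\le J'$. Condition on the earlier blocks, and suppose that $c_{j-1}$ is accurate. Then $u_j=2^{j-1}(\psi-c_{j-1})$ lies in $[-1,1]$, and~\eqref{eq:directrate} gives
\[
\Big|\int V_j\,f^{\otimes m_j}-u_j\Big|\le2^{j-1}\big(C_0m_j^{-b}\big)^{1/2}\le\frac1{16}.
\]
By Lemma~\ref{lem:variance}, applied to the symmetrization of $V_j$, the mean of $U_{\rho,n_j}V_j$ is within $1/16+e^{1/10}-1<1/4$ of $u_j$. Its variance is at most $e^{1/5}(e-1)8^{j-J}$. If $U_{\rho,n_j}V_j$ is within $1/2$ of $u_j$, then $c_j$ is accurate. By Chebyshev's inequality, this fails with probability at most $40\cdot8^{j-J}$. Summing over the first inaccurate step, we obtain
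\[
\esp(c_J-\psi)^2\le9\cdot4^{-J'}+\sum_{j=1}^{J'}9\cdot4^{1-j}\cdot40\cdot8^{j-J}
\le C\,(4^{-J'}+4^{-J}).
\]

Since $b\le1$, we have $2^{4/b}\ge16$, so $J$ steps require at most $C\,2^{4J/b}/\hat\eps^{\,2}$ observations. As $J$ is maximal and $\hat\eps\ge\eps/2$, it follows that $4^{-J}\le C(n\eps^2)^{-b/2}$. If $J'<J$, then $m_{J'+1}\zeta>1/10$, which gives $4^{-J'}\le C\zeta^b$. Taking the expectation over $\hat\theta$ proves i).

\paragraph*{Lower bound.}
Let $\cF$ consist of the densities
\[
f_u=u^{b/2}\,\one_{[0,u^2]}+4\big(1-u-u^{2+b/2}\big)\one_{[1/4,1/2)}+2u\,\one_{[1/2,1]},
\qquad 0\le u\le1/4 ,
\]
so that $f_u(0)=u^{b/2}$. Let $\hat u$ be the proportion of $m$ direct observations that fall in $[1/2,1]$. For $u>0$, we have $\esp(\sqrt{\hat u}-\sqrt u)^2\le\Var(\hat u)/u\le1/m$, and the left side vanishes for $u=0$. Since $|\hat u^{b/2}-u^{b/2}|\le|\sqrt{\hat u}-\sqrt u|^b$, Jensen's inequality gives~\eqref{eq:directrate} with $C_0=1$.

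On the other hand, $\|f_u-f_0\|_2^2\le10u^2$. As $g\ge\theta$, the Kullback--Leibler divergence between the corresponding samples from~\eqref{eq:model} is at most $10n\eps^2u^2/\theta$. For $u=\frac14(1+n\eps^2/\theta)^{-1/2}$, it is less than $1$. Le Cam's two-point bound \citep[Chapter~2]{Tsybakov} gives a risk of at least an absolute constant times $u^b$. \qed

\subsection{Proof of Theorem~\ref{thm:lfdr}}

\paragraph*{Upper bound.}
Let $\mu$ be the conditional law of the true labels $(Z_1,\dots,Z_m)$ given $X_1,\dots,X_m$. We first bound its divergence from $\pi$. Let $p_k$ be the probability that $\pi$ assigns to $z_{k+1}=0$ given the true labels $Z_1,\dots,Z_k$. It satisfies $p_k(1-p_k)\ge s_k/2$ and $|p_k-T_k(X_{k+1})|\le s_k$.

The observation $X_{k+1}$ is independent of $T_k$, and the risk of $T_k$ is at most $2C_0(k+1)^{-b}=8C_0s_k^2$ for all $k\ge0$. Hence $\esp(\ell(X_{k+1})-p_k)^2\le18C_0s_k^2$. The chain rule and the bound $\KL\le\chi^2$ give
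\begin{equation}\label{eq:KL}
\esp\,\KL(\mu\,\|\,\pi)\le\sum_{k=0}^{m-1}\esp\,\frac{(\ell(X_{k+1})-p_k)^2}{p_k(1-p_k)}
\le36C_0\sum_{k=0}^{m-1}s_k\le36C_0\,m^{1-b/2}.
\end{equation}

For $q=T_m^z$, put $d_z=\|q-\ell\|_g^2$ and
\[
\Delta_z=\frac1n\sum_{i=1}^n(q^2-\ell^2)(X_i')-2\theta\int(q-\ell),
\qquad
\hat\Delta_z=\Gamma(q)-\Gamma(\ell).
\]
Condition on the first half of the data. Since $\ell g=\theta$, the mean of $\Delta_z$ is $d_z$. The centred variable $\xi=(q^2-\ell^2)(X_1')-\int(q^2-\ell^2)g$ satisfies $|\xi|\le2$ and $\esp\xi^2\le4d_z$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get $\esp e^{-\xi/8}\le e^{d_z/16}$, and therefore
\[
\esp\exp\{(n/8)(d_z/2-\Delta_z)\}\le1 .
\]
Write $\mu(d)=\sum_z\mu(z)d_z$, and similarly for other averages. The variational formula for $\KL$ and Jensen's inequality yield
\begin{equation}\label{eq:pac}
\tfrac12\,\esp\,\hat\mu(d)\le\esp\Big\{\hat\mu(\Delta)+\frac8n\KL(\hat\mu\,\|\,\pi)\Big\}.
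\end{equation}

Since $g\ge\theta$, we have $|\int(q-\ell)|\le(d_z/\theta)^{1/2}$. Consequently,
\[
|\hat\Delta_z-\Delta_z|\le d_z/4+4(\hat\theta-\theta)^2/\theta .
\]
Among all laws on labellings, $\hat\mu$ minimizes the average of $\hat\Delta$ plus $(8/n)\KL(\cdot\,\|\,\pi)$. We replace $\Delta$ by $\hat\Delta$ in~\eqref{eq:pac}, then $\hat\mu$ by $\mu$, then $\hat\Delta$ by $\Delta$. As $\esp\,\mu(\Delta)=\esp\,\mu(d)$, this gives
\[
\esp\,\hat\mu(d)\le5\,\esp\,\mu(d)+\frac{32}n\,\esp\,\KL(\mu\,\|\,\pi)+\frac{32}\theta\,\esp(\hat\theta-\theta)^2 .
\]
By convexity, $\|\hat\ell-\ell\|_g^2\le\hat\mu(d)$. Moreover, $\esp\,\mu(d)$ is the risk of $T_m$ with the true labels, which is at most $C_0m^{-b}$. Inequality~\eqref{eq:KL} and the choice of $m$ prove i).

\paragraph*{Lower bound.}
For $t=2^{-j}$ with $j\ge3$, put $D=\lceil t^{1-2/b}\rceil$. Cut $[1/2,3/4)$ into $D$ pairs of cells of length $1/(8D)$. A vector $\sigma\in\{0,1\}^D$ selects one cell in each pair, and we let $A_\sigma$ be the union of the selected cells. The class $\cF$ consists of all the densities
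\[
f_{t,\sigma}=2(1-2t)\,\one_{[0,1/2)}+8t\,\one_{A_\sigma}+\one_{(1-2t,\,1-t]} .
\]

Suppose first that the labels are observed. A non-null observation in $(3/4,1)$ reveals $t$. If there is none, we take $\hat f=2\cdot\one_{[0,1/2)}$, and then $\|\hat f-f\|_2^2\le3t$. Once $t$ is known, a non-null observation in a pair of cells reveals $f$ on that pair. We set $\hat f=0$ on the remaining pairs. Thus
\[
\esp\|\hat f-f\|_2^2\le3t\,e^{-\eps mt}+8t^2e^{-\eps mt/D}\le Cm^{-b},
\]
because $b\le1$ and $t/D\ge t^{2/b}/2$. The map $y\mapsto\theta/(\theta+\eps y)$ is Lipschitz on $[0,\infty)$ and $g\le2$, so the plug-in estimator of $\ell$ satisfies~\eqref{eq:labelrate}.

Without labels, fix the largest admissible $t$ such that $16\,n\,t^{1+2/b}\le\theta$. If two vectors $\sigma$ differ in one coordinate, the Kullback--Leibler divergence between the corresponding samples is at most
\[
\frac{16\,n\eps^2t^2}{\theta D}\le1 .
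\]
On both cells of that pair, the two functions $\ell$ differ by at least $8\eps t$. Given any estimator, define $\hat\sigma$ by choosing on each pair the closer of the two possible functions in $\mathbb L_2$. Since $g\ge\theta$, each wrong coordinate of $\hat\sigma$ contributes at least $4\theta\eps^2t^2/D$ to the loss. By Assouad's lemma \citep[Theorem~2.12]{Tsybakov}, the expected number of wrong coordinates is at least an absolute constant times $D$ for some $\sigma$. The maximal risk is therefore at least a constant times $\theta\eps^2t^2$, and $t^2$ is of order $n^{-2b/(2+b)}$. \qed

\appendix
\section{Proofs of technical lemmas}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:variance}}

By the definition of $g'$, we have $\Lambda h=\int hg'+\rho\,\Pi_gh$. Expanding the tensor power gives
\[
\Lambda^{\otimes m}V(x_1,\dots,x_m)=\sum_{I\subset\{1,\dots,m\}}\rho^{|I|}\big(\Pi_g^{\otimes|I|}V^{(|I|)}\big)(x_I).
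\]
Averaging as in~\eqref{eq:U}, we obtain
\[
U_{\rho,n}V=\sum_{k=0}^m\binom mk\binom nk^{-1}\rho^k\sum_{I\subset\{1,\dots,n\},\ |I|=k}\big(\Pi_g^{\otimes k}V^{(k)}\big)(X_I).
\]
The term $k=0$ equals $\int Vg'^{\otimes m}$. Every other term has mean zero in each of its variables, so terms with different sets $I$ are orthogonal. This gives the mean and~\eqref{eq:variance}.

If $|V|\le1$, then $|V^{(k)}|\le\|g'\|_1^m$, because $\|g'\|_1\ge\int g'=1$. Hence~\eqref{eq:variance} is at most
\[
\|g'\|_1^{2m}\sum_{k=1}^m\binom mk\Big(\frac{m\rho^2}n\Big)^k\le\|g'\|_1^{2m}\big(e^{m^2\rho^2/n}-1\big).
\]
\qed

\subsection{Proof of Lemma~\ref{lem:dense}}

By the Hahn--Banach theorem, it suffices to show that any $G\in\mathbb L_{4/3}(P_1)$ with $\esp_1(GE_h)=0$ for all step functions $h$ is zero. Let $\xi_j$ be the vector of increments of $Y$, or of counts of the Poisson process, over the dyadic intervals of length $2^{-j}$. Given $y\in\mathbb R^{2^j}$, let $h$ equal $y_i$ on interval $i$ in the Gaussian case, and $\lambda(e^{y_i}-1)$ in the Poisson case. Then $\esp_1(Ge^{\langle y,\xi_j\rangle})=0$ for all $y$. Uniqueness of Laplace transforms gives $\esp_1(G\mid\xi_j)=0$. The $\sigma$-fields generated by the $\xi_j$ increase and generate that of the observation, so $G=0$ by martingale convergence. \qed

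\end{document}
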